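\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\rb}{\overline{r}}
\newcommand{\BR}{\mathrm{BayesRegret}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Why Does Posterior Sampling Pay Only $\sqrt{S}$ for $S$ States?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Osband and Van Roy stated an $\tilde O(H\sqrt{SAT})$ bound on the Bayesian regret of posterior sampling for reinforcement learning (PSRL) under independent Dirichlet priors.
We give a short proof in which the only concentration inequality is Hoeffding's.
The optimal value function depends on any one transition row only through a monotone sequence of $H$ numbers, and after rounding there are few such sequences.
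The proof uses no property of the Dirichlet distribution.
It applies to every prior with independent rows and to every $T$, with an absolute constant and no lower-order term.
\end{abstract}

\section{Introduction}

An agent that learns to control an unknown Markov decision process (MDP) has to spend some of its time on actions it understands poorly.
One way to choose those actions is optimism: plan in the most favorable MDP that fits the data \citep{jaksch}.
Another goes back to \citet{thompson}: draw one MDP from the posterior and plan in that.
This is posterior sampling for reinforcement learning, or PSRL \citep{strens}.

With $S$ states, $A$ actions, episodes of length $H$ and $T$ steps in all, \citet{orv} bounded the Bayesian regret of PSRL by $\tilde O(HS\sqrt{AT})$.
The main result of \citet[Theorem~2]{ovr} lowers this to $\tilde O(H\sqrt{SAT})$ for independent Dirichlet priors over transitions.
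The difficulty is that the error in a sampled transition row is measured against a value function computed from that same row.
The original argument rests on a comparison of Dirichlet, Beta and Gaussian variables, and its treatment of this dependence has a gap (Section~\ref{sec:obstacle}).
A recent analysis by \citet{goo} handles the dependence with variance estimates, but adds a term of order $H^2S^2A$.

We prove the full theorem from two elementary observations.
First, replacing one row of the sampled MDP by the true row produces another posterior sample.
Second, the optimal value function has a binary expansion whose digits come from short lists, and the lists do not change when that row is replaced.
Hoeffding's inequality and a union bound over the lists then give the result.
We need no stochastic ordering, no formula for the posterior and no variance estimates.

\section{Problem formulation}
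\label{sec:formulation}

The environment is an MDP $M^*=(\Sc,\Ac,R^*,P^*,H,\rho)$ with $|\Sc|=S$ and $|\Ac|=A$.
The reward distributions $R^*$ and transitions $P^*$ are unknown, are drawn from a prior $\phi$, and are the same in every period.
Episode $k$ starts at $s_{k1}\sim\rho$.
In period $h=1,\dots,H$ the agent picks an action $a_{kh}$.
The pair $x_{kh}=(s_{kh},a_{kh})$ then yields a reward drawn from $R^*(x_{kh})$ and, independently, a next state $s_{k,h+1}\sim P^*(x_{kh})$.
We call the probability vector $P^*(x)$ the \emph{row} at $x$.
We write $\Hc_k$ for everything the agent has observed or drawn before episode $k$.

For an MDP $M$ with mean rewards $\rb^M$ and rows $P^M$, the optimal values are given by $V^M_{H+1}=0$ and
\begin{equation}
\label{eq:bellman}
Q^M_h(x)=\rb^M(x)+P^M(x)^\top V^M_{h+1},
\qquad
V^M_h(s)=\max_a Q^M_h(s,a).
\end{equation}
A policy $\mu$ is optimal for $M$ if $\mu(s,h)$ attains this maximum for all $s$ and $h$.
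Let $V^M_{\mu,1}(s)$ be the expected total reward of $\mu$ over an episode that starts at $s$.
An algorithm $\pi$ that plays $\mu_k$ in episode $k$ has
\[
\BR(T,\pi,\phi)=\sum_{k=1}^{\lceil T/H\rceil}\Exp[\Delta_k],
\qquad
\Delta_k=\rho^\top\big(V^{M^*}_1-V^{M^*}_{\mu_k,1}\big).
\]
We make two assumptions on $\phi$.
\begin{itemize}
\item[(A1)] Mean rewards $\rb^*(x)$ lie in $[0,1]$, and the noise is sub-Gaussian: given $M^*$, a reward $r\sim R^*(x)$ satisfies $\Exp\, e^{\lambda(r-\rb^*(x))}\le e^{\lambda^2/2}$ for all real $\lambda$.
\item[(A2)] The reward model $R^*$ and the $SA$ rows $P^*(x)$ are mutually independent.
\end{itemize}
These are the hypotheses of \citet[Theorem~2, with Lemmas~1 and~3]{ovr}, except that we do not require the rows to be Dirichlet.
The reward distributions at different pairs may be correlated under $\phi$.

\subsection{Relating the known guarantees}

Several later analyses also aim at a $\sqrt S$ dependence for PSRL.
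\citet{lu} bound the regret through a mutual information, which they show to be $\tilde O(S^2A)$ and conjecture to be $\tilde O(SA)$ under suitable conditions.
\citet{moradipari} obtain a $\sqrt S$ rate when transitions are drawn independently for each period, under further assumptions and with an additive constant that depends on the prior.

The closest result is that of \citet{goo}.
For rewards in $[0,1]$ they prove a bound of $\tilde O(H\sqrt{SAT}+H^2S^2A)$.
They allow correlated priors and period-dependent transitions, which we do not.
Their bound gives the rate $H\sqrt{SAT}$ once $T\gtrsim H^2S^3A$, and the trivial bound $T$ gives it for $T\lesssim H^2SA$.
The theorem we prove also covers the range in between.

\section{Posterior samples have interchangeable rows}

At the start of episode $k$, PSRL draws $M_k\sim\phi(\cdot\mid\Hc_k)$ using fresh randomness.
It then follows an optimal policy $\mu_k$ of $M_k$ for the whole episode.
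Given $\Hc_k$, the MDPs $M_k$ and $M^*$ are thus independent and identically distributed.
In particular, a confidence set built from $\Hc_k$ contains $M_k$ with the same probability as it contains $M^*$ \citep{russo,orv}.
Under (A2) the same holds for a hybrid of the two.

\begin{lemma}[Row swap]
\label{lem:swap}
Fix a pair $x$, and let $M_k^x$ be $M_k$ with its row at $x$ replaced by $P^*(x)$.
Given $\Hc_k$, the MDP $M_k^x$ has the same distribution as $M^*$.
\end{lemma}

\begin{proof}
Call $R^*$ and the rows of $P^*$ the components of $M^*$.
By (A2) the prior is a product over components.
Reveal the items of $\Hc_k$ one at a time.
Given $M^*$ and the earlier items, the law of the next item involves at most one component, and the earlier items determine which.
It is $R^*$ for a reward, the current row for a next state, and none for an initial state or a choice made by the agent.
Conditioning on the item updates that one factor, so the posterior remains a product.
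Given $\Hc_k$, the row $P^*(x)$ is a draw from its factor, independent of $M_k$.
Hence $M_k^x$ is a draw from the product.
\end{proof}

\section{Some obstacles to a direct proof}
\label{sec:obstacle}

After $n$ visits to $x$, the error of the empirical row against a \emph{fixed} vector $v\in[0,H]^S$ is of order $H/\sqrt n$.
We need this rate for the vector $V^{M_k}_{h+1}$.
Since $x$ can be revisited within an episode, that vector depends on the sampled row at $x$.

One cannot remove the dependence by passing to the worst $v$.
\citet[Appendix~A]{ovr} take a row $P\sim\mathrm{Dirichlet}(\alpha)$ and bound its error by $\max_{v\in[0,H]^S}(P-\Exp P)^\top v$.
They then invoke a comparison with a centered Gaussian of variance $H^2/\sum_i\alpha_i$, which is established only for fixed $v$.
For $\alpha=(1,\dots,1)$ and $S\ge2$, that Gaussian has standard deviation $H/\sqrt S$, while the maximum has mean
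\[
HS\,\Exp\,(P_1-1/S)^+=HS\int_{1/S}^1(1-t)^{S-1}\,dt=H(1-1/S)^S\ge H/4 .
\]
That maxima of this kind cost a factor $\sqrt S$ was pointed out by \citet{qian}.

We use instead the leave-one-out device of \citet{agarwal}, applied to a state-action pair as in \citet{li}: replace the value at $x$ by a free parameter, and take a union bound over that parameter.
In a discounted problem the parameter is one number.
With a finite horizon it is a sequence of $H$ numbers, and a fine grid has size exponential in $H$ \citep{cui,yin}.
\citet{yin} note that the optimal values are monotone in $h$, and avoid the grid by using one reference sequence, at the price of a lower-order term that grows with $S$.
We use monotonicity to \emph{count} the rounded sequences at each resolution.
This is the classical chaining argument \citep{dudley} for monotone functions \citep[Section~2.7]{vdv}, and we carry it out directly below.
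Our contribution is to combine it with leaving one row out and with Lemma~\ref{lem:swap}.

\section{Better concentration by rounding}

We now state the theorem and prove it in full.

\begin{theorem}
\label{thm:main}
Let $\phi$ satisfy {\rm(A1)} and {\rm(A2)}; in particular, the rows may have any independent Dirichlet priors.
For every integer $K\ge1$ and $T=KH$,
\[
\BR(T,\pi^{\rm PSRL},\phi)\le 56\,H\sqrt{SAT\log(2SAT)} .
\]
\end{theorem}

The rate $\tilde O(H\sqrt{SAT})$ follows for all $T\ge 1$.
If $T\ge H$, rounding up to a multiple of $H$ at most doubles $T$.
If $T<H$, there is one episode and its regret is at most $H$.

Write $\rb_k$, $P_k$ and $V^k_h$ for the mean rewards, rows and optimal values of $M_k$, and define the one-step error
\[
w_{kh}(x)=\rb_k(x)-\rb^*(x)+\big(P_k(x)-P^*(x)\big)^\top V^k_{h+1}.
\]
Since $0\le V^k_{h+1}\le H-1$, we have $|w_{kh}(x)|\le H$.
We start from the decomposition of \citet{orv}.
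Because $\mu_k$ is optimal for $M_k$,
\[
V^k_h(s_{kh})=w_{kh}(x_{kh})+\rb^*(x_{kh})+P^*(x_{kh})^\top V^k_{h+1},
\]
and the last term has the same expectation as $V^k_{h+1}(s_{k,h+1})$.
Take expectations and sum over $h$.
The values telescope to $\Exp[\rho^\top V^k_1]$, which equals $\Exp[\rho^\top V^{M^*}_1]$ because $M_k$ and $M^*$ have the same law.
The rewards add up to $\Exp[\rho^\top V^{M^*}_{\mu_k,1}]$.
Therefore
\begin{equation}
\label{eq:decomp}
\Exp[\Delta_k]=\Exp\sum_{h=1}^H w_{kh}(x_{kh}).
\end{equation}
The only result we quote to bound these errors is the following \citep[Chapter~2]{hoeffding,blm}.

\begin{lemma}[Hoeffding's inequality]
\label{lem:hoeffding}
Let $Z_1,\dots,Z_n$ be independent, with $\Exp\, e^{\lambda Z_i}\le e^{\sigma^2\lambda^2/2}$ for all real $\lambda$.
Then for every $u>0$,
\[
\Prob\Big(\Big|\frac1n\sum_{i=1}^n Z_i\Big|>\frac{u}{\sqrt n}\Big)\le 2e^{-u^2/(2\sigma^2)}.
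\]
A $[0,1]$-valued variable minus its mean satisfies the hypothesis with $\sigma=1/2$.
\end{lemma}

\subsection{From $S$ values to one monotone sequence}

The main step is deterministic.
Inequalities between vectors are meant entrywise.

\begin{lemma}[Binary expansion of the value]
\label{lem:expansion}
For every MDP $M$ with mean rewards in $[0,1]$ and every pair $x$, there are sets $F_j(M,x)\subset[0,1]^S$, $j=0,1,2,\dots$, such that
\begin{enumerate}
\item[(i)] $F_j(M,x)$ does not depend on the row $P^M(x)$;
\item[(ii)] $|F_j(M,x)|\le(H+1)^{2^j}$;
\item[(iii)] for each $h\le H+1$ there are $f_j\in F_j(M,x)$ with $V^M_h=H\sum_{j\ge0}2^{-j}f_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $q\in[0,H]^H$, run the recursion \eqref{eq:bellman} with the action value at $x$ overwritten by $q_h$.
That is, let $U^q_{H+1}=0$ and
\[
U^q_h(s)=\max_a
\begin{cases}
q_h & \text{if }(s,a)=x,\\
\rb^M(s,a)+P^M(s,a)^\top U^q_{h+1} & \text{otherwise.}
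\end{cases}
\]
This recursion never uses $P^M(x)$.
Backward induction on $h$ shows that $0\le U^0_h\le H$ and that
\begin{equation}
\label{eq:lipschitz}
0\le q-q'\le\epsilon\quad\Longrightarrow\quad 0\le U^q_h-U^{q'}_h\le\epsilon .
\end{equation}

Let $D_j=\{iH2^{-j}: i=0,\dots,2^j-1\}$, and let $[q]_j$ be $q$ with each entry rounded down to $D_j$.
Let $G_j$ be the set of nonincreasing sequences in $D_j^H$.
With $h$ ranging over $1,\dots,H+1$, define
\[
F_0(M,x)=\Big\{\frac{U^0_h}{H}\Big\},
\qquad
F_j(M,x)=\Big\{\frac{U^g_h-U^{[g]_{j-1}}_h}{H2^{-j}}\;:\;g\in G_j\Big\}\quad(j\ge1).
\]
These sets satisfy (i).
They lie in $[0,1]^S$ by \eqref{eq:lipschitz}, since $0\le g-[g]_{j-1}\le H2^{-j}$ for $g\in G_j$.

A sequence in $G_j$ is determined by how many of its entries reach each of the $2^j-1$ positive levels of $D_j$.
So $|G_j|\le(H+1)^{2^j-1}$, and the $H+1$ choices of $h$ give (ii).

For (iii), take $q_h=Q^M_h(x)\in[0,H]$.
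Overwriting then changes nothing, so $U^q_h=V^M_h$.
We have $V^M_H\ge0=V^M_{H+1}$, and \eqref{eq:bellman} applies the same monotone map in every period, so $V^M_h\ge V^M_{h+1}$ for all $h$.
Hence $q$ is nonincreasing and $[q]_j\in G_j$.
Now $[q]_0=0$, and $U^{[q]_j}_h\to U^q_h$ by \eqref{eq:lipschitz}, so
\[
V^M_h=U^0_h+\sum_{j\ge1}\Big(U^{[q]_j}_h-U^{[q]_{j-1}}_h\Big).
\]
The grids are nested, so $[q]_{j-1}=[g]_{j-1}$ for $g=[q]_j$.
The $j$th term is therefore $H2^{-j}$ times an element of $F_j(M,x)$.
\end{proof}

\subsection{From one sequence to the regret}

A union bound over $F_j$ costs a factor $2^{j/2}$, and the weight $2^{-j}$ more than pays for it.
As in \citet{goo}, we compare the sampled and true rows with the same empirical row, and test each candidate MDP along directions computed from that candidate.
Set
\[
L=\log(2SAT),\qquad \delta=e^{-2L}=(2SAT)^{-2},
\]
and let $n_k(x)$ be the number of visits to $x$ before episode $k$.

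\begin{lemma}[One-step concentration]
\label{lem:conc}
Fix $k\le K$ and a pair $x$.
With probability at least $1-9T\delta$,
\begin{equation}
\label{eq:conc}
|w_{kh}(x)|\le18H\sqrt{L/n_k(x)}\qquad\text{for all }h\le H,
\end{equation}
where the right side is infinite if $n_k(x)=0$.
\end{lemma}

\begin{proof}
Write $n=n_k(x)$, and let $\hat r$ and $\hat P$ be the empirical mean reward and empirical row from these $n$ visits.
Let $\Mc$ be the set of MDPs $M$ such that
\[
|\rb^M(x)-\hat r|\le2\sqrt{L/n}
\quad\text{and}\quad
\big|(P^M(x)-\hat P)^\top f\big|\le2\sqrt{2^jL/n}
\quad\text{for all }j\ge0,\ f\in F_j(M,x),
\]
with no constraint if $n=0$.
This set is determined by $\Hc_k$.

Condition on $M^*$, which fixes the sets $F_j(M^*,x)$.
We may draw the outcomes at $x$ in advance as an i.i.d.\ sequence, and reveal its $i$th term on the $i$th visit.
For a fixed number of outcomes, Lemmas~\ref{lem:hoeffding} and~\ref{lem:expansion}(ii) show that $M^*$ violates some constraint with probability at most
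\[
2\delta+2\sum_{j\ge0}\big((H+1)\delta^4\big)^{2^j}\le2\delta+\frac{2\delta^3}{1-\delta^3}\le3\delta .
\]
Here we used $\delta\le1/(H+1)\le1/2$.
A union bound over the possible values $1,\dots,T$ of $n$ gives $\Prob(M^*\notin\Mc)\le3T\delta$.

By Lemma~\ref{lem:swap}, the MDPs $M^*$, $M_k$ and $M_k^x$ have the same law given $\Hc_k$.
So all three lie in $\Mc$ with probability at least $1-9T\delta$.
Suppose that they do.
Comparing $M_k$ with $M^*$ gives $|\rb_k(x)-\rb^*(x)|\le4\sqrt{L/n}$.
Next compare $M_k$ with $M_k^x$.
Their rows at $x$ are $P_k(x)$ and $P^*(x)$, and by Lemma~\ref{lem:expansion}(i) they have the \emph{same} sets $F_j$.
Hence
\[
\big|(P_k(x)-P^*(x))^\top f\big|\le4\sqrt{2^jL/n}\qquad\text{for all }j\ge0,\ f\in F_j(M_k,x).
\]
Expanding $V^k_{h+1}$ by Lemma~\ref{lem:expansion}(iii), and using $\sum_{j\ge0}2^{-j/2}=2+\sqrt2$, we get
\[
|w_{kh}(x)|\le4\sqrt{L/n}\,\Big(1+H\sum_{j\ge0}2^{-j/2}\Big)\le18H\sqrt{L/n}. \qedhere
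\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $T\le H^2SA$, the regret is at most $T\le H\sqrt{SAT}$ and we are done.
So assume $T>H^2SA$, which gives $L\ge1$ and $H^2SA\le H\sqrt{SAT}$.
Sum \eqref{eq:decomp} over $k$, and split the $T$ steps into three kinds.
\begin{enumerate}
\item \emph{Steps where \eqref{eq:conc} fails at $x_{kh}$.}
By Lemma~\ref{lem:conc} and a union bound over $x$, each step is of this kind with probability at most $9SAT\delta$.
Their expected contribution is at most $TH\cdot9SAT\delta\le3H$.

\item \emph{Other steps with $n_k(x_{kh})<H$.}
An episode adds at most $H$ visits, so each pair has at most $2H$ such steps.
They contribute at most $2H^2SA$.

\item \emph{All remaining steps.}
If such a step is the $i$th visit to $x$, then $i\le n_k(x)+H\le2n_k(x)$, so its error is at most $18H\sqrt{2L/i}$.
Let $N(x)$ be the total number of visits to $x$.
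By Cauchy--Schwarz, $\sum_x\sum_{i\le N(x)}i^{-1/2}\le2\sum_x\sqrt{N(x)}\le2\sqrt{SAT}$.
These steps contribute at most $36\sqrt2\,H\sqrt{SATL}$.
\end{enumerate}
Altogether,
\[
\BR(T,\pi^{\rm PSRL},\phi)\le3H+2H^2SA+51H\sqrt{SATL}\le56H\sqrt{SATL}. \qedhere
\]
\end{proof}

Table~\ref{tab:compare} sets this proof beside the two closest analyses.
All three use a regret decomposition like \eqref{eq:decomp} and a sum over visit counts, so we list only what each needs for the transition error.

\begin{table}[ht]
\centering
\small
\begin{tabular}{llp{6.2cm}}
\toprule
Analysis & Bound, up to logarithms & Control of the transition error\\
\midrule
\citet{ovr} & $H\sqrt{SAT}$ & Stochastic ordering, Dirichlet--Beta coupling and Gaussian--Dirichlet dominance; incomplete (Section~\ref{sec:obstacle})\\[2pt]
\citet{goo} & $H\sqrt{SAT}+H^2S^2A$ & Coordinatewise and empirical Bernstein bounds, variance transfer, three Bellman variance bounds and a self-bounding inequality\\[2pt]
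Theorem~\ref{thm:main} & $H\sqrt{SAT}$ & Row swap, rounding and Hoeffding's inequality\\
\bottomrule
\end{tabular}
\caption{Three routes to a $\sqrt S$ regret bound for PSRL.}
\label{tab:compare}
\end{table}

\section{Conclusion}

The $\tilde O(H\sqrt{SAT})$ bound for PSRL does not depend on the shape of the Dirichlet distribution.
Independence lets a true row stand in for a sampled one.
The Bellman recursion passes the influence of that row through a single monotone sequence, whose complexity does not grow with $S$.

Our proof bounds the error in each period separately, so it does not reach the $\tilde O(\sqrt{HSAT})$ rate conjectured by \citet{ovr}.
It also needs independent rows for Lemma~\ref{lem:swap}.
We do not know whether Theorem~\ref{thm:main} holds for all correlated priors without a lower-order term.

\end{document}
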